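# A KRAFT INEQUALITY FOR TIE-BREAKING IN DISCRETE INFINITE HORIZON OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider deterministic infinite horizon problems with uniformly convergent costs and at most $b_k$ alternatives for the $k$th decision, assuming either weak reachability or known bounds on tail costs. As the horizon grows, lexicographic tie-breaking converges to an optimal strategy, but it may first revise the initial $L$ decisions $b_1\cdots b_L-1$ times. We give a randomized rule that converges almost surely to an optimal strategy and makes at most $R_L$ such revisions in expectation, for every $L$ at once, whenever the nondecreasing budgets $R_k$ satisfy $\sum_k(\ln b_k)/R_k\le1$. No procedure that converges to optimal strategies has better worst case guarantees, apart from a factor that tends to one as $R_1\to\infty$. Finiteness of the same series is necessary and sufficient for an almost sure guarantee of $O(R_L)$ revisions.

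---

A planner who approaches an infinite horizon problem through longer and longer finite horizon problems obtains a sequence of tentative plans. When there are several optimal strategies, there may be no horizon at which the early decisions can be certified. The planner must then work with the tentative plans themselves, and needs to know two things:

1. (Convergence) Do the plans settle on an optimal strategy?
2. (Stability) How often are the early decisions changed along the way?

Schochetman and Smith [1989] obtained convergence by making nearest-point selections from converging solution sets. Ryan, Bean and Smith [1992] proved that, under weak reachability, the lexicographically first efficient plan converges to an optimal strategy. They also gave a stopping rule that certifies the first $L$ decisions whenever all optimal strategies share them. Later work extended the approach to average costs (Schochetman and Smith 1998) and characterized the problems in which an optimal first decision can be detected from finitely many data (Cheevaprawatdomrong et al. 2007; Lortz et al. 2015). These results concern convergence and detection, and leave stability aside.

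In this paper we strengthen the theorem of Ryan, Bean and Smith so that it answers the second question, with an asymptotically sharp constant. Suppose the $k$th decision has at most $b_k$ alternatives. Their rule, like every deterministic procedure that converges to optimal strategies, can be forced to revise the first $L$ decisions $b_1\cdots b_L-1$ times. We replace it by a randomized rule that has the same stopping guarantee and converges almost surely to an optimal strategy. The planner may prescribe budgets $R_1\le R_2\le\cdots$, where $R_L$ limits the expected number of revisions of the first $L$ decisions over all horizons. All the budgets are met provided

$$K(R)\equiv\sum_{k=1}^\infty\frac{\ln b_k}{R_k}\le1. \tag{1}$$

Conversely, if $R_1\ge2$ and some procedure converges to an optimal strategy and meets the budgets on every problem, then $K(R)\le1+O(\sqrt{\ln R_1/R_1})$. Thus (1) does for revision budgets what the Kraft inequality does for codeword lengths. With a fixed number of alternatives per decision, the exponential number of revisions falls to $O(L\ln^{1+\epsilon}L)$ for any fixed $\epsilon>0$, while $O(L\ln L)$ cannot be guaranteed. No bound on the number of states per period is required, and weak reachability may be dropped when bounds on tail costs are known.

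The closest quantitative results come from online computation. Bienkowski, Jeż and Schmidt [2019] keep a token on a surviving node of a shrinking tree with height $h$ and $W$ leaves at expected movement $O(h(1+\log W))$. Bai, Coester and Cosson [2024] traverse $n$ layers of a tree of width $w$ at expected movement $O(n\log^2w)$. Both bounds add up the movement at all depths and grow with the horizon, so they do not limit the revisions of a fixed decision over an infinite horizon.

Several of our tools are borrowed. The selection probabilities have the nested logit form of McFadden [1978], which also arises from the tree entropies of Coester and Lee [2022] and of Bai, Coester and Cosson. Section 3.1 uses the shrinking dartboard coupling of Geulen, Vöcking and Winkler [2010]. The converse combines a cat and mouse argument in the manner of Coppersmith et al. [1993] with the comparison between cover times and Gaussian maxima of Ding, Lee and Peres [2012] and Ding [2014]. We prove the case of that comparison that we need. The idea that square roots of costs accumulate across scales was suggested by Bubeck, Coester and Rabani [2023].

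Section 1 sets out the model and the finite horizon sets. Section 2 places a probability distribution on each of these sets. The algorithm and its guarantees are in Section 3, and Section 4 proves the converse results. Section 5 concludes.

## 1 Problem Definition and Assumptions

We use the decision network of Ryan, Bean and Smith. The nodes are $0,1,2,\ldots$, each arc $(i,j)$ has $i<j$ and a real cost, and every node can be reached from the root $0$. Out-degrees are finite and nonzero. Node $i$ has an epoch $T_i$, where $0=T_0\le T_1\le\cdots$ and $T_i\to\infty$.

The arcs leaving each node are indexed, and we identify a path from the root with its sequence of indices. Integers $b_k\ge2$ are given such that the $k$th index of any path lies in $\{0,\ldots,b_k-1\}$. The original model has $b_k=M+1$ for all $k$. A *word* is any finite sequence of indices in these ranges, whether or not it is a path. We write $|v|$ for the length of $v$ and $v|k$ for its first $k$ entries. Every word extends itself. Sequences of words converge if they converge in each coordinate.

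A *strategy* is an infinite path from the root. We assume that the series of arc costs converges uniformly over strategies. The strategies form a compact set on which total cost is continuous. Hence the minimum cost $f$ is attained, and the set $\Pi^*$ of optimal strategies has a lexicographically first element $\pi^*$. Let $g(i)$ be the least cost of a path from the root to $i$.

Fix horizons $0=t_0<t_1<\cdots$ with $t_n\to\infty$. An *$n$-plan* is a path from the root that ends at its first node with epoch at least $t_n$. There are finitely many $n$-plans, none is a proper prefix of another, and their minimum length tends to infinity with $n$. We require one of the following conditions.

**(W)** *Weak reachability:* $g(i)\to f$ as $i\to\infty$.

**(B)** *Known tail bounds:* numbers $\epsilon_n\to0$ are given such that, for every strategy, the cost incurred after its $n$-plan is at most $\epsilon_n$ in absolute value.

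Bean and Smith [1993] show that a node sequence $i_n\to\infty$ is weakly reachable if and only if $g(i_n)\to f$ (see Ryan, Bean and Smith, Section 3). Thus (W) is the hypothesis of the original convergence theorem. Condition (B) holds, for example, when costs per period have a known bound and are discounted at a known rate.

Call a path *preferred* if it is lexicographically first among the least cost paths from the root to its last node. Under (W), let $S_n$ be the set of preferred $n$-plans. These are efficient plans with ties broken at each node, and forward dynamic programming finds them. Under (B), retain in $S_n$ only those preferred $n$-plans whose $m$-plan costs at most $2\epsilon_m$ more than the cheapest $m$-plan, for every $m\le n$. In both cases $S_0$ contains only the empty word.

**Lemma 1** *Under (W) or (B):*

(i) *each word of $S_n$ extends a word of $S_{n-1}$;*

(ii) *the $n$-plan of $\pi^*$ belongs to $S_n$;*

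(iii) *if $x^n\in S_n$, then every subsequential limit of $\{x^n\}$ belongs to $\Pi^*$.*

**Proof:** If a prefix of a path is not preferred, replacing it by the preferred path to the same node either lowers the cost, or preserves the cost and makes the path lexicographically smaller. Hence all prefixes of a preferred path, and all prefixes of $\pi^*$, are preferred. This proves (i), and (ii) under (W). Under (B), let $a_m$ be the cost of the cheapest $m$-plan. Then $|a_m-f|\le\epsilon_m$. The $m$-plan of $\pi^*$ costs at most $f+\epsilon_m\le a_m+2\epsilon_m$, which proves (ii).

A subsequential limit $\pi$ is a strategy, and by (i) its $m$-plan lies in $S_m$ for every $m$. Under (W), that plan costs $g(i_m)$ for some $i_m\to\infty$. Under (B), it costs at most $f+3\epsilon_m$. Letting $m\to\infty$ shows that $\pi$ is optimal. ∎

**Definition:** *Suppose a procedure reports an $n$-plan $x^n$ at each horizon. Its number of* revisions of the first $L$ decisions, *denoted $N_L$, is the number of $n\ge1$ for which $x^{n-1}$ and $x^n$ differ at some position $k\le L$ that both contain. A* budget *is a sequence $0<R_1\le R_2\le\cdots$ of real numbers.*

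Since $N_L\le N_{L+1}$, nothing is lost by taking budgets to be nondecreasing. Throughout, the problem is fixed independently of the procedure's random choices.

## 2 Probabilities on Finite Horizon Sets

Fix a budget with $K(R)<\infty$, and put

$$h_k=\sum_{j>k}\frac{\ln b_j}{R_j}.$$

Let $A$ be a finite nonempty set of words, none a proper prefix of another. We define a potential $\phi_A$ on all words. If $v$ extends a word of $A$, set $\phi_A(v)=h_{|v|}$. If $v$ neither extends nor is a prefix of a word of $A$, set $\phi_A(v)=-\infty$. On the remaining finitely many words, work backward using

$$e^{R_k\phi_A(v)}=\sum_u e^{R_k\phi_A(u)},\qquad k=|v|+1, \tag{2}$$

where $u$ ranges over the $b_k$ extensions of $v$ by one index. Since $h_{k-1}=h_k+(\ln b_k)/R_k$, equation (2) in fact holds for every word. Let $\Phi(A)$ be the potential of the empty word. Then $\Phi(A)\ge0$ and $\Phi(S_0)=K(R)$.

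By (2), the numbers $e^{R_k(\phi_A(u)-\phi_A(v))}$ are transition probabilities from any $v$ with finite potential. Following them from the empty word until $A$ is reached gives the distribution

$$p_A(y)=\prod_{k=1}^{|y|}\exp\{R_k[\phi_A(y|k)-\phi_A(y|(k-1))]\},\qquad y\in A. \tag{3}$$

We will change $A$ in two ways. A *split* replaces a word by all its extensions by one index. It leaves $\phi_A$ unchanged and divides the probability of the word equally among the extensions. A *deletion* removes a word, and cannot increase $\phi_A$ anywhere. The next lemma shows that the fall in $\Phi$ controls the probability displaced by a deletion at every depth simultaneously.

**Lemma 2** *Let $x\in A$ and $A'=A\setminus\{x\}\ne\emptyset$. For $y\in A'$, let $i(y)$ be the length of the longest common prefix of $x$ and $y$. Then $p_{A'}(y)\ge p_A(y)$ for all $y\in A'$, and for every $L$,*

$$\sum_{y\in A':\ i(y)<L}[p_{A'}(y)-p_A(y)]\le R_L[\Phi(A)-\Phi(A')].$$

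**Proof:** Write $p,\phi$ and $p',\phi'$ for the quantities belonging to $A$ and $A'$. Let $a=\max_y i(y)$. For $0\le j\le a$, put

$$\Delta_j=\phi(x|j)-\phi'(x|j)\ge0,$$

and let $P_j$ be the $p'$-probability of the words that extend $x|j$. Among the prefixes of words of $A'$, only $x|0,\ldots,x|a$ change potential.

Set $R_0=0$. Summation by parts in (3) gives

$$\ln p(y)=R_{|y|}h_{|y|}-\sum_{j<|y|}(R_{j+1}-R_j)\phi(y|j),$$

and likewise for $p'$. Since $i(y)<|y|$,

$$\ln\frac{p'(y)}{p(y)}=\sum_{j\le i(y)}(R_{j+1}-R_j)\Delta_j\ge0. \tag{4}$$

This proves the first claim.

For $j<a$, let $q=P_{j+1}/P_j$. By (2) and convexity of the exponential,

$$e^{R_{j+1}\Delta_j}=1-q+qe^{R_{j+1}\Delta_{j+1}}\ge e^{qR_{j+1}\Delta_{j+1}}.$$

Hence $P_{j+1}\Delta_{j+1}\le P_j\Delta_j$, and so $P_j\Delta_j\le\Delta_0$ for all $j\le a$. Using $p'-p\le p'\ln(p'/p)$ and (4),

$$\sum_{i(y)<L}[p'(y)-p(y)]\le\sum_{j\le\min(a,L-1)}(R_{j+1}-R_j)P_j\Delta_j\le R_L\Delta_0.\quad\blacksquare$$

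## 3 A Randomized Tie-Breaking Algorithm

The algorithm passes from $S_{n-1}$ to $S_n$ by splits and deletions, carrying along an incumbent word $x$.

**Randomized Tie-Breaking Algorithm**

1. Set $A\leftarrow S_0$ and $n\leftarrow1$. Let $x$ and $x^0$ be the empty word.

2. Compute $S_n$. While $A\ne S_n$, take the lexicographically first $v\in A\setminus S_n$ and do the following.

   (a) If $v$ is a prefix of a word of $S_n$, split $v$. If $x=v$, replace $x$ by one of the new words, chosen uniformly.

   (b) Otherwise let $A'=A\setminus\{v\}$. If $x=v$, replace $x$ by $y\in A'$ with probability $[p_{A'}(y)-p_A(y)]/p_A(v)$. Set $A\leftarrow A'$.

3. Report $x^n=x$. Set $n\leftarrow n+1$ and return to step 2.

By Lemma 1, every word of the nonempty set $S_n$ extends a word of $A$ throughout step 2. Thus $A$ is never empty, and $A\subseteq S_n$ implies $A=S_n$. Only proper prefixes of words of $S_n$ are split, each at most once, so the step ends. The probabilities in (b) sum to one and are nonnegative by Lemma 2.

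The *stopping rule for $L$* is met at $n$ if all words of $S_n$ have length at least $L$ and share their first $L$ decisions. This is the test of Ryan, Bean and Smith, and part (iii) below is their guarantee for it. We count revisions as though the algorithm ran forever.

**Theorem 3** *Suppose (W) or (B) holds, and let $R$ be a budget with $K(R)<\infty$. Then:*

(i) *$E[N_L]\le K(R)R_L$ for every $L$. In particular, (1) implies that all budgets are met.*

(ii) *With probability one, $x^n$ converges to an optimal strategy.*

(iii) *If all optimal strategies share their first $L$ decisions, the stopping rule for $L$ is eventually met. Whenever it is met, $x^n|L=\pi^*|L$.*

**Proof:**

(i) The successive sets $A$ do not depend on the random choices. By induction over the operations, $x$ has distribution $p_A$. Therefore a deletion of $v$ moves the incumbent from $v$ to $y$ with unconditional probability $p_{A'}(y)-p_A(y)$. Call such a move *early* if $v$ and $y$ first differ at a position at most $L$. Splits and all other moves preserve whichever of the first $L$ entries are already present. Hence $N_L$ is at most the number of early moves.

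By Lemma 2, the probability that a deletion causes an early move is at most $R_L$ times the resulting fall in $\Phi$. Splits do not change $\Phi$, which starts at $K(R)$ and stays nonnegative. Summing over all deletions proves (i).

(ii) By (i), almost surely every $N_L$ is finite. Since $|x^n|\to\infty$, the reports converge. The limit is optimal by Lemma 1(iii).

(iii) If the rule is never met, then for all large $n$ some word of $S_n$ differs from $\pi^*$ within the first $L$ decisions. By compactness and Lemma 1(iii), so does some optimal strategy. The last assertion follows from Lemma 1(ii). ∎

For example, let $b_k=M+1$ and $R_k=(k+1)\ln^2(k+1)$. Comparison with an integral gives $\sum_k1/R_k<5/2$. Thus one run of the algorithm satisfies

$$E[N_L]\le\tfrac52\ln(M+1)\,(L+1)\ln^2(L+1)\qquad\text{for all }L.$$

### 3.1 Almost Sure Bounds

Bounds on the separate expectations do not show that $N_L=O(R_L)$ along a single run. We obtain this from the same potentials, with a different way of updating the incumbent.

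**Theorem 4** *Let $R$ be a budget with $K(R)<\infty$. There is a randomized rule that selects $x^n\in S_n$ using only $S_0,\ldots,S_n$ and has the following property. On every problem satisfying (W) or (B), with probability one, $\sup_LN_L/R_L<\infty$ and $x^n$ converges to an optimal strategy.*

**Proof:** Scale $R$ so that $R_1\ge1$, and round each $R_k$ down to a power of two. Neither the hypothesis nor the conclusion is affected. Since $R_k\to\infty$, the positions divide into finite *blocks*, the maximal intervals on which $R$ is constant. Let $\rho_j$ be the value on block $j$, so that $\rho_{j+1}\ge2\rho_j$.

Write $\phi_n=\phi_{S_n}$. When $\phi_{n-1}(v)$ is finite, put $\Delta_n(v)=\phi_{n-1}(v)-\phi_n(v)\in[0,\infty]$. Suppose $v$ consists of the first $j-1$ blocks and $\phi_n(v)$ is finite. By (2),

$$q_n(u\mid v)=e^{\rho_j(\phi_n(u)-\phi_n(v))}$$

is a distribution on the extensions $u$ of $v$ through block $j$.

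The rule maintains an infinite index sequence, initially drawn block by block from $q_0$. At horizon $n\ge1$ it tests blocks $1,2,\ldots$ in order. Block $j$ passes with probability $e^{-\rho_j\Delta_n(u)}$, where $u$ is the current prefix through that block. At the first failure, that block and all later ones are redrawn from $q_n$. Every prefix then has finite potential $\phi_n$, so the sequence extends a unique word of $S_n$, which is reported.

Each block uses its own independent random numbers. The history of a block does not depend on later blocks, so any report requires only finitely many blocks to be generated. Let $\mathcal G_j$ be the $\sigma$-field generated by all the random numbers of blocks $1,\ldots,j$. Let $v_j^n$ be the prefix through block $j$ after horizon $n$, with $v_0^n$ empty.

Condition on $\mathcal G_{j-1}$. We claim that, given also the outcomes of the tests of block $j$ through horizon $n$, the word $v_j^n$ has distribution $q_n(\cdot\mid v_{j-1}^n)$. This is clear at $n=0$ and at any horizon where an earlier block fails. At other horizons $v=v_{j-1}^n=v_{j-1}^{n-1}$. By induction, the conditional probability of holding $u$ and passing is

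$$q_{n-1}(u\mid v)e^{-\rho_j\Delta_n(u)}=q_n(u\mid v)e^{-\rho_j\Delta_n(v)}.$$

So the distribution is $q_n(\cdot\mid v)$ after either outcome, which proves the claim. The identity also shows that, given $\mathcal G_{j-1}$, the tests of block $j$ fail independently, with probabilities $1-e^{-\rho_j\Delta_n(v)}\le\rho_j\Delta_n(v)$.

Let $X_j$ be the number of these failures, and put $U_j=\sum_{n\ge1}\Delta_n(v_j^n)$. Since $e-1<2$,

$$E[e^{X_j}\mid\mathcal G_{j-1}]\le e^{2\rho_jU_{j-1}}. \tag{5}$$

Summing over the $u$ with $q_n(u\mid v)>0$, we have

$$\sum_uq_n(u\mid v)e^{\rho_j\Delta_n(u)}\le e^{\rho_j\Delta_n(v)}.$$

Jensen's inequality gives $\sum_uq_n(u\mid v)\Delta_n(u)\le\Delta_n(v)$, and hence $E[U_j\mid\mathcal G_{j-1}]\le U_{j-1}$. Also $U_0\le K(R)$. Thus $\{U_j\}$ is a nonnegative supermartingale, and is almost surely bounded.

By (5), each $X_j$ is almost surely finite and

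$$P\{X_j>\rho_j(2U_{j-1}+1)\}\le e^{-\rho_j}.$$

The Borel–Cantelli lemma gives $\sup_jX_j/\rho_j<\infty$ almost surely. For $L$ in block $j$, we have $N_L\le X_1+\cdots+X_j$ and $\rho_1+\cdots+\rho_j\le2R_L$. This proves the bound, and convergence follows as in Theorem 3. ∎

## 4 Necessity of the Budget Inequality

We now bound the performance of arbitrary procedures, including those that report plans outside $S_n$.

A *test problem* has integer epochs and horizons $t_n=n$. Every arc runs from some epoch $k-1$ to epoch $k$ and costs either $0$ or $2^{-k}$, and every node can be reached at zero cost. The bounds $b_k$ apply as before. By compactness $f=0$. Hence test problems satisfy both (W) and (B), with $\epsilon_n=2^{-n}$.

A *procedure* reports an $n$-plan as a function of a random seed and of the network and its costs through epoch $n$. It is *consistent* if, on every test problem, its reports converge almost surely to an optimal strategy.

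### 4.1 Reduction to an Evasion Game

Let $z=(z_1,\ldots,z_W)$ be an ordering of the leaves of a finite rooted tree, all at the same level. An *evader* chooses, for $i=0,\ldots,W-1$, a leaf $y_i\notin\{z_1,\ldots,z_i\}$. The choice depends only on $z_1,\ldots,z_i$ and on a seed independent of $z$. Let $J_k$ be the number of $i\ge1$ for which $y_{i-1}$ and $y_i$ have different ancestors at level $k$. A leaf counts as its own ancestor.

Suppose a test problem has been built through epoch $s$ and has a single node at that epoch. Attach to that node a tree of zero cost arcs, with branching $b_k$ between epochs $k-1$ and $k$ for $s<k\le L$. Number its levels by epoch. It has $W=b_{s+1}\cdots b_L$ leaves.

**Lemma 5** *Fix a consistent procedure and $0<\eta<1$. There is an evader on this tree and, for each ordering $z$, a finite continuation of the test problem ending in a single node, such that for each $z$,*

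$$P\{J_k\le N_k\text{ for all }s<k\le L\}\ge1-\eta.$$

*Here $N_k$ counts only revisions made by the end of the continuation.*

**Proof:** Continue each leaf by a chain of zero cost arcs. To *close* a leaf at epoch $n$, end its chain with an arc of cost $2^{-n}$ into the chain of the first leaf that remains open. Suppose some leaves, but not all, have been closed. If no others are ever closed, we have a test problem in which every optimal strategy passes through an open leaf. By consistency, the probability that the report passes through an open leaf then tends to one.

Let $n_0\ge L$ be the first horizon at which this probability is at least $1-\eta/W$. For $i=1,\ldots,W-1$, close $z_i$ at epoch $n_{i-1}+1$, and let $n_i>n_{i-1}$ be the first horizon at which the probability is again at least $1-\eta/W$. Both $n_i$ and the network through epoch $n_i$ depend only on $z_1,\ldots,z_i$. At epoch $n_{W-1}$ a single node remains.

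Let $y_i$ be the leaf on the report at horizon $n_i$ if that leaf is open, and the first open leaf otherwise. This defines an evader. With probability at least $1-\eta$ the second case never occurs, and then $J_k\le N_k$ for all $k$. ∎

**Corollary 6** *For every deterministic consistent procedure and every $L$, some test problem has $N_L\ge b_1\cdots b_L-1$.*

**Proof:** Take $s=0$ and $z_{i+1}=y_i$, so that $J_L=W-1$. Complete the problem with a zero cost chain. ∎

Numbering the arcs at random does not repair the lexicographic rule. Let $b_k=b$, close the leaves in a fixed depth-first order, and renumber the arcs at each node uniformly and independently. A leaf is reported at some horizon exactly when it precedes, in the new numbering, all leaves that come later in the closing order. For the leaf with original indices $(i_1,\ldots,i_L)$ this has probability $\prod_k(b-i_k)^{-1}$. Hence $E[N_L]=(1+\frac12+\cdots+\frac1b)^L-1$, which is still exponential.

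### 4.2 Closing Leaves by a Random Walk

Let $G_w^*$ be the maximum of $w$ independent standard normal variables, and put $m(w)=\frac12(E[G_w^*])^2$. There is an absolute constant $c_1$ such that, for all $w\ge2$,

$$m(w)\ge\ln w-c_1\ln(1+\ln w)\qquad\text{and}\qquad m(w)\ge\frac{\ln w}{c_1}. \tag{6}$$

To see this for large $w$, choose $a$ with normal tail probability $(\ln w)/w$. The usual tail estimates give $a^2/2=\ln w-O(\ln\ln w)$. Also $P\{G_w^*\le a\}\le1/w$, and the negative part of $G_w^*$ has mean at most $2^{1-w}$. So $E[G_w^*]\ge a(1-1/w)-2^{1-w}$. The remaining values of $w$ are covered by enlarging $c_1$, since $m(w)>0$. We also use $\operatorname{Var}(G_w^*)\le1$, which follows from the Gaussian Poincaré inequality because the maximum is a 1-Lipschitz function.

**Lemma 7** *Consider a tree with levels $0,\ldots,r$ in which each vertex at level $j-1$ has $w_j\ge2$ children. Given $\delta_1,\ldots,\delta_r>0$, put*

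$$D=\sum_j\delta_j,\qquad\mu=\sum_j\sqrt{\delta_jm(w_j)},\qquad\Gamma=\sum_j\delta_jJ_j.$$

*There is a random ordering of the leaves such that every evader satisfies*

(i) $E[\Gamma]\ge\mu^2-D$;

(ii) $P\{\Gamma\le\gamma\}\le(4\gamma+6D)/\mu^2$ *for every $\gamma>0$.*

**Proof:** Start a continuous time random walk at the root. It crosses each edge between levels $j-1$ and $j$ at rate $1/\delta_j$, in either direction. Order the leaves by their first visits, which occur at times $\sigma_1<\cdots<\sigma_W$. Let $\sigma_0=0$ and let $z_0$ be the root. Write $\ell(t)$ for the time spent at the root up to time $t$, and put $\lambda=\ell(\sigma_W)$. We first bound $\lambda$ above in terms of the evader's moves, and then below by a sum of Gaussian maxima.

1\. For a vertex $v$ and a leaf $y$ whose deepest common ancestor is at level $i$, let $d(v,y)=\sum_{j>i}\delta_j$. For leaves $y,y'$ we have $d(v,y')\le d(v,y)+d(y,y')$. Put

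$$\Gamma_i=\sum_{1\le a\le i}d(y_{a-1},y_a),$$

so that $\Gamma_{W-1}=\Gamma$.

The function $d(\cdot,y)$ falls by $\delta_j$ along the $j$th edge of the path from the root to $y$, and is constant across every other edge. Applying the generator of the walk to it therefore gives $-1$ at the root and $0$ at every other vertex except $y$. The leaf $y_i$ is determined by the seed and the walk up to $\sigma_i$, and it is not visited before $\sigma_{i+1}$. The time $\sigma_{i+1}$ has finite mean. By Dynkin's formula, conditionally on the seed and the walk up to $\sigma_i$, the variables

$$\ell(\sigma_{i+1})-\ell(\sigma_i)\qquad\text{and}\qquad d(z_i,y_i)-d(z_{i+1},y_i)$$

have the same mean.

For $0<\gamma\le\infty$, let $\kappa$ be the first $i$ with $\Gamma_i>\gamma$, or $W$ if there is none. The event $\{i<\kappa\}$ is determined by the same conditioning. Summing over $i<\kappa$ and using the triangle inequality and $d(z_0,y_0)=D$, we obtain

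$$E[\ell(\sigma_\kappa)]\le D+E[\Gamma_{\kappa-1}]. \tag{7}$$

2\. Construct the walk from independent Poisson processes, one for each directed edge, with the stated rates. The walk leaves $v$ along an edge when its accumulated time at $v$ reaches a point of that edge's process. Let $\lambda_v$ be the time accumulated at $v$ when the last leaf below $v$ is first visited. It is $0$ at a leaf and $\lambda$ at the root. The walk always enters and leaves the subtree of $v$ at $v$. Hence $\lambda_v$ depends only on the processes on edges within that subtree.

Let $u$ be a child of $v$ at level $j$. Let $Y_u$ be the time accumulated at $v$ when the last leaf below $u$ is first visited. Then $\lambda_v=\max_uY_u$, and the pairs $(\lambda_u,Y_u)$ are independent and identically distributed over the children of $v$.

Given $\lambda_u=s$, the number of crossings from $u$ to $v$ by that moment is Poisson with mean $s/\delta_j$. There has been exactly one more crossing from $v$ to $u$. So $Y_u$ is a sum of $1+\mathrm{Poisson}(s/\delta_j)$ independent exponential variables with mean $\delta_j$, and for $\alpha\ge0$,

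$$E[e^{-\alpha Y_u}\mid\lambda_u=s]=\frac1{1+\alpha\delta_j}\exp\left(-\frac{\alpha s}{1+\alpha\delta_j}\right).$$

This is also the Laplace transform of $(\sqrt s+\sqrt{\delta_j/2}\,G)^2+(\delta_j/2)G'^2$, where $G,G'$ are independent standard normal variables. We may therefore realize the pairs so that

$$\sqrt{Y_u}\ge\sqrt{\lambda_u}+\sqrt{\delta_j/2}\,G_u,$$

with standard normal $G_u$ independent of one another and of all the $\lambda_u$.

Choose the child with the largest $G_u$. Its $\lambda_u$ has the common distribution and is independent of that maximum. Induction from the leaves shows that $\sqrt\lambda$ stochastically dominates

$$\sum_{j=1}^r\sqrt{\delta_j/2}\;G^*_{w_j},$$

where the terms are independent. This sum has mean $\mu$ and variance at most $D/2$. The inequalities of Jensen and Chebyshev give

$$E[\lambda]\ge\mu^2,\qquad P\{\lambda<\mu^2/4\}\le2D/\mu^2. \tag{8}$$

3\. With $\gamma=\infty$, (7) reads $E[\lambda]\le D+E[\Gamma]$, and (i) follows from (8). For finite $\gamma$, (7) gives $E[\ell(\sigma_\kappa)]\le D+\gamma$. On the event $\{\Gamma\le\gamma\}$ we have $\ell(\sigma_\kappa)=\lambda$. Hence

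$$P\{\Gamma\le\gamma\}\le P\{\ell(\sigma_\kappa)\ge\mu^2/4\}+P\{\lambda<\mu^2/4\}\le\frac{4(D+\gamma)+2D}{\mu^2}.\quad\blacksquare$$

### 4.3 The Converse Theorems

**Theorem 8** *There is an absolute constant $c_0$ with the following property. Let $R$ be a budget with $R_1\ge2$. If a consistent procedure satisfies $E[N_L]\le R_L$ for every $L$ on every test problem, then*

$$K(R)\le1+c_0\sqrt{\frac{\ln R_1}{R_1}}.$$

**Proof:** Take any $0=L_0<L_1<\cdots<L_r=L$, and let $w_j$ be the product of the $b_k$ over $L_{j-1}<k\le L_j$. We first show that

$$\sum_{j=1}^r\frac{m(w_j)}{1+R_{L_j}}\le1. \tag{9}$$

Apply Lemma 5 with $s=0$, completing each continuation by a zero cost chain. Since $J_k\le W$, the evader satisfies $E[J_k]\le R_k+W\eta$ for every fixed ordering, and hence for any random ordering independent of its seed. Retain only levels $L_0,\ldots,L_r$ of the tree, and apply Lemma 7(i) with

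$$\delta_j=\frac{m(w_j)}{(1+R_{L_j})^2}.$$

Then $\mu$ is the left side of (9), and

$$\mu^2\le\sum_j\delta_j(1+R_{L_j}+W\eta)=\mu+DW\eta.$$

Letting $\eta\to0$ proves (9).

Now put $\xi=\sqrt{\ln R_1/R_1}<1$ and $\theta_j=R_1(1+\xi)^j$. Fix $L$. For $j\ge1$, group together the positions $k\le L$ with $\theta_{j-1}\le R_k<\theta_j$, and let $\beta_j$ be the sum of $\ln b_k$ over the group. The nonempty groups are consecutive intervals. Summing over them, (9) gives

$$\sum_j\frac{m(e^{\beta_j})}{1+\theta_j}\le1.$$

Each term is at most one, so the second inequality of (6) gives $\beta_j\le c_1(1+\theta_j)$. The first inequality of (6) then gives $\beta_j\le m(e^{\beta_j})+c_2\ln\theta_j$ for an absolute constant $c_2$. Moreover,

$$\sum_{j\ge1}\frac{\ln\theta_j}{\theta_j}=\frac{\ln R_1}{\xi R_1}+\frac{(1+\xi)\ln(1+\xi)}{\xi^2R_1}\le\frac{\ln R_1+2}{\xi R_1}\le4\xi.$$

For $k$ in group $j$ we have $1/R_k\le(1+\xi)(1+1/R_1)/(1+\theta_j)$. Therefore

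$$\sum_{k\le L}\frac{\ln b_k}{R_k}\le(1+\xi)\left(1+\frac1{R_1}\right)(1+4c_2\xi).$$

Since $1/R_1\le\xi<1$, the right side is at most $1+c_0\xi$ for an absolute constant $c_0$. Let $L\to\infty$. ∎

By Theorems 3 and 8, whatever budget with $R_1\ge2$ a consistent procedure can guarantee, the Randomized Tie-Breaking Algorithm guarantees it within the factor $1+c_0\sqrt{\ln R_1/R_1}$, for all $L$ at once. Inequality (9) forces $R_1\ge m(b_1)-1$. The factor therefore also tends to one as $b_1\to\infty$, uniformly over these budgets.

When the series diverges, a single problem defeats the budget by every constant factor, and does so almost surely.

**Theorem 9** *Let $R$ be a budget with $K(R)=\infty$. For every consistent procedure there is a test problem, with a unique optimal strategy, on which $\sup_LN_L/R_L=\infty$ with probability one.*

**Proof:** Scale $R$ so that $R_1\ge1$. We build the problem in rounds $a=1,2,\ldots$, each starting from a single node at some epoch $s$. For $L>s$, consider the tree of Lemma 5 and put $\delta_k=m(b_k)/R_k^2$ for $s<k\le L$. In Lemma 7,

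$$\mu=\sum_{s<k\le L}\frac{m(b_k)}{R_k}=\sum_{s<k\le L}\delta_kR_k\ge D.$$

By (6), $\mu\to\infty$ as $L\to\infty$. Choose $L$ with $(4a+6)/\mu\le2^{-a}$, and take the evader of Lemma 5 with $\eta=2^{-a}$.

If $J_k\le aR_k$ for all $s<k\le L$, then $\Gamma\le a\mu$. By Lemma 7(ii), this event has probability at most $2^{-a}$ under the random ordering. The same bound therefore holds for some fixed ordering. Append the continuation belonging to that ordering. With probability at least $1-2^{1-a}$, some $N_k$ exceeds $aR_k$ by the end of the round. Later rounds do not alter the reports already made.

In the completed problem, $P\{\sup_LN_L/R_L>a\}\ge1-2^{1-a}$ for every $a$, which proves the claim. The zero cost arcs form a tree with a single node at the end of every round. Hence there is exactly one zero cost strategy. ∎

**Corollary 10** *Let $b_k=M+1\ge2$ for all $k$, and let $R$ be a budget. For procedures that converge almost surely to an optimal strategy on every problem satisfying (W), the following are equivalent:*

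(i) *$\sum_L1/R_L<\infty$;*

(ii) *some such procedure has $E[N_L]=O(R_L)$, uniformly over these problems;*

(iii) *some such procedure has $N_L=O(R_L)$ almost surely on each of these problems.*

**Proof:** Theorems 3 and 4 show that (i) implies (ii) and (iii). Theorem 8, applied to a large multiple of $R$, shows that (ii) implies (i). Theorem 9 shows that (iii) implies (i). ∎

## 5 Conclusions

Under the hypotheses of Ryan, Bean and Smith, randomized tie-breaking preserves the stopping guarantee and, with probability one, convergence to an optimal strategy. It reduces the worst case number of revisions from exponential to nearly linear in the number of decisions. The series $\sum_k(\ln b_k)/R_k$ determines exactly which growth rates can be guaranteed, both in expectation and almost surely. It determines the expected budgets themselves up to a factor that tends to one as $R_1\to\infty$.

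The limiting strategy need not be the lexicographically first optimum, and our bounds do not say when the last revision occurs. The converse results use networks with many nodes per epoch, so particular models may admit smaller budgets. The exact set of attainable budgets for small $R_1$ remains to be found.
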